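# EMPIRICAL BAYES TESTS THAT USE THE PAST: POLYNOMIAL REGRET AND FINITE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the parameters of successive two-action problems form a stationary process, the Bayes test depends on all earlier observations. We ask how fast its risk can be approached, in a discrete exponential family, when the law of the process is unknown. One explicit test is shown to have polynomially small regret for every $m$-dependent prior satisfying a moment condition. Over bounded $m$-dependent priors, the minimax regret lies between $n^{-\exp(-c_1m)}$ and $n^{-\exp(-c_2m)}$ for large $m$ and $n$. Among classes defined by bounds on $\varphi$- or $\alpha$-mixing coefficients, a polynomial rate is attainable if and only if the bounds are eventually zero. Finally, if the parameters may react to earlier observations, the minimax regret is only logarithmically small, even under $m$-dependence.

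AMS Subject Classification: 62C12, 62C20, 62M20

Keywords and phrases: Bayes envelope, empirical Bayes, $m$-dependence, minimax regret, mixing, two-action problem.

## 1. Introduction

Consider a count $X$ with probability function

$$f(x|\theta)=a(x)\beta(\theta)\theta^x,\qquad x=0,1,\ldots;\quad 0<\theta<\bar\theta, \tag{1.1}$$

where every $a(x)$ is positive and $\bar\theta\le\infty$ is the radius of convergence of $\sum a(x)\theta^x$. We assume that $b(x)=a(x)/a(x+1)$ is bounded by a polynomial in $x$. One must decide between $H_0:\theta>\theta_0$ and $H_1:\theta\le\theta_0$. A correct decision costs nothing and a wrong one costs $|\theta-\theta_0|$.

The problem recurs with parameters $\Theta_i$, $i\in\mathbb Z$, which form a strictly stationary process. We call its law $\pi$ the prior. Given the parameters, the $X_i$ are independent with laws $f(\cdot|\Theta_i)$. At time $n+1$ we have seen $X_1,\ldots,X_{n+1}$ and must decide about $\Theta_{n+1}$. For $0\le k\le n$, put $W_k=(X_{n-k+1},\ldots,X_n)$ and

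$$D_k(x)=E[(\Theta_{n+1}-\theta_0)f(x|\Theta_{n+1})\mid W_k]. \tag{1.2}$$

A test accepts $H_0$ with probability $d(W_n,X_{n+1})$. Its risk is $E(\Theta_1-\theta_0)^+-E\sum_xD_n(x)d(W_n,x)$. Hence the Bayes test accepts $H_0$ when $D_n(X_{n+1})>0$, and the regret of $d$ is

$$R_n(\pi,d)=E\sum_x|D_n(x)|\,\big|d(W_n,x)-1\{D_n(x)>0\}\big|. \tag{1.3}$$

For a class $\mathcal P$ of priors, write $R_n(\mathcal P)=\inf_d\sup_{\pi\in\mathcal P}R_n(\pi,d)$.

With independent parameters this is the empirical Bayes problem of Robbins (1956). Rates for tests were obtained by Johns and Van Ryzin (1971) and Liang (1988), and sharp minimax rates for Poisson estimation by Polyanskiy and Wu (2021).

Liang (1995) took up $m$-dependent, $\varphi$-mixing and $\alpha$-mixing data, and obtained rates of exponential type for a fixed prior. His benchmark is the best test that sees only $X_{n+1}$. Under dependence that test is in general not Bayes, and its regret (1.3) need not tend to zero; an example follows (4.7). The regret bounds of Han and Zhang (2026) and of Chen, Deb and Ignatiadis (2026) for correlated noise also use a marginal benchmark.

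Rules that use neighboring observations go back at least to Gilliland and Hannan (1969). For finite alphabets and suitable stationary sources, the full Bayes risk is known to be attainable in the limit (Weissman et al. 2005, 2007; Moon and Weissman 2008). More is known under a finite-state hidden Markov model (Sun and Cai 2009; Abraham, Castillo and Gassiat 2022; Han, Jiang and Wu 2024).

An $m$-dependent prior need have no finite-state description, and its Bayes test can use arbitrarily old observations. The information argument of Sharan et al. (2018), extended by Park and Tu (2026), still applies, but it yields only a negative power of $\log n$. To our knowledge no polynomial rate was known, even for $m=1$.

We prove that a polynomial rate holds for every $m$, and that its best exponent is exponentially small in $m$. We also prove that no decay of positive mixing coefficients, however fast, gives a polynomial minimax rate. Thus the first of Liang's three dependence conditions differs in kind from the other two.

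We close with the definitions. Let $A$ range over $\sigma(\Theta_i:i\le0)$ and $B$ over $\sigma(\Theta_i:i\ge j)$. Then

$$\alpha(j)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \varphi(j)=\sup_{P(A)>0}|P(B|A)-P(B)|.$$

Both sequences are nonincreasing, and $\alpha(j)\le\varphi(j)$. The process is $m$-dependent if $\alpha(m+1)=0$. We always take $m\ge1$.

## 2. Construction of the Empirical Bayes Test

For a word $w$ of $l$ nonnegative integers, let $p(w)=P\{(X_1,\ldots,X_l)=w\}$. Put

$$q_k(x)=P(X_{n+1}=x\mid W_k)=p(W_k,x)/p(W_k).$$

Robbins' identity $\theta f(x|\theta)=b(x)f(x+1|\theta)$ gives

$$D_k(x)=b(x)q_k(x+1)-\theta_0q_k(x). \tag{2.1}$$

Let $L=\lfloor\log n\rfloor$. For a word of length $l\le L+1$, define

$$\hat p(w)=\frac1{n-L}\sum_{i=L+1}^n1\{(X_{i-l+1},\ldots,X_i)=w\}.$$

The empty word has $p=\hat p=1$. Let $K$ be the largest $k\le L$ with $\hat p(W_k)\ge n^{-1/4}$. Our test is

$$d_n^*(W_n,x)=1\{b(x)\hat p(W_K,x+1)>\theta_0\hat p(W_K,x)\}. \tag{2.2}$$

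It applies Robbins' rule within the longest recent context that has occurred often. Counting within contexts is also the device of Weissman et al. (2005). The test requires no knowledge of $m$ or of the support of the prior.

## 3. Asymptotic Optimality

**Theorem 3.1.** Assume that

(a) the prior $\pi$ is $m$-dependent; and

(b) $E\Theta_1^{1+s}+EX_1^s<\infty$ for some $s>0$.

Then $R_n(\pi,d_n^*)\le Cn^{-\gamma}$ for all $n$. The constants $C$ and $\gamma>0$ depend only on the family, $\theta_0$, $m$, $s$ and a bound on the moments in (b).

From now on fix $Q$ with $\theta_0<Q<\bar\theta$, and put $\eta=f(0|Q)\in(0,1)$. Let $\mathcal P_m$ be the class of all $m$-dependent priors with values in $(0,Q]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the family, $\theta_0$ and $Q$, and may change from line to line.

**Theorem 3.2.** For every $m$ and all $n\ge n_0(m)$,

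$$n^{-Ce^{-cm}}\ \le\ R_n(\mathcal P_m)\ \le\ \sup_{\pi\in\mathcal P_m}R_n(\pi,d_n^*)\ \le\ Cn^{-c\eta^m/m}.$$

The upper bound holds for all $n$.

**Theorem 3.3.** Let $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots\ge0$. Let $\mathcal P$ be the class of priors with values in $(0,Q]$ and $\varphi(j)\le\varepsilon_j$ for all $j$, or the corresponding class with $\alpha$ in place of $\varphi$. Then:

(1) $R_n(\mathcal P)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $\varepsilon_j=0$ for some $j$.

(2) There is a constant $r_0$ such that, for all integers $r$ with $r_0\le r\le\sqrt n$,

$$R_n(\mathcal P)\ge c\,\varepsilon_{4r}\,r^{-2}\,n^{-C/\log r}.$$

Our model is parameter-driven in the sense of Cox (1981), whereas Liang (1995) assumes only that the pairs $(X_i,\Theta_i)$ are $m$-dependent. The last theorem shows that the difference matters. Let $\mathcal P_m^+$ consist of all stationary $m$-dependent processes of pairs with $\Theta_i\le Q$ and

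$$P\big(X_i=x\mid\Theta_i,\ (X_j,\Theta_j)_{j<i}\big)=f(x|\Theta_i). \tag{3.1}$$

Here a parameter may react to earlier observations. Formulas (1.3) and (2.1) remain valid.

**Theorem 3.4.** There is a constant $m_0$ such that, for $m\ge m_0$ and $n\ge n_0(m)$,

$$c(\log n)^{-2}\le R_n(\mathcal P_m^+)\le C(m/\log n)^{c}.$$

**Remark 1.** Theorems 3.2 and 3.3(1) also hold for estimating $\Theta_{n+1}$ under squared error loss. Thresholding an estimator with regret $R$ gives a test with regret at most $\sqrt R$, which transfers the lower bounds. Conversely, the estimator $\min\{Q,b(x)\hat p(W_K,x+1)/\hat p(W_K,x)\}$, with $0/0=0$, has regret $2\int_0^QR_n(\pi,d_n^*)\,d\theta_0$. The upper bound proved below is uniform in $\theta_0\le Q$.

**Remark 2.** The lower bounds are minimax bounds, so the unfavorable prior changes with $n$. For $\varepsilon_j=j^{-t}$, Theorem 3.3(2) gives $R_n(\mathcal P)\ge\exp(-C_t\sqrt{\log n})$ for large $n$. For $\varepsilon_j=\rho^j$ it gives $n^{-C_\rho/\log\log n}$. We do not determine the exact rates for these two classes, nor the exact exponent for $\mathcal P_m$.

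Theorem 3.1 covers both examples of Liang (1995).

**Example 1** *(Negative binomial).* For $a(x)=\binom{r+x-1}{x}$ with $r\ge1$, we have $b(x)\le1$ and $\Theta_1<1$. If $\Theta_1$ has a beta law with second parameter $t$, then $P(X_1=x)$ is of order $x^{-1-t}$. So (b) holds with any $s<t$.

**Example 2** *(Poisson).* Here $b(x)=x+1$, and (b) holds whenever $\Theta_1$ has a moment of order greater than one. This includes every $m$-dependent prior with a gamma marginal. On $\mathcal P_m$, the exponent attained by $d_n^*$ is at least $ce^{-mQ}/m$.

## 4. Proof

The effect of discarding old observations is measured by

$$\delta(k)=\sup_{n\ge k}\ \sup_x\ E|q_n(x)-q_k(x)|.$$

**Lemma 4.1.** Let the pairs be stationary and $m$-dependent, and let (3.1) and condition (b) of Theorem 3.1 hold. Then, with $k=\lfloor c_0\log n\rfloor$,

$$R_n(\pi,d_n^*)\le C\{\delta(k)+n^{-1/m}\}^c.$$

Here $c_0,c,C>0$ depend only on the family, $\theta_0$, $s$ and the moment bound.

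*Proof.* The regret is at most $E|\Theta_1-\theta_0|$, so we may assume $n\ge2^{12}$ and $m\le\log n$.

Let $\Delta$ be the supremum of $|\hat p(w)-p(w)|$ over words of length at most $L+1$. The summands of $\hat p(w)$ are independent at lags greater than $L+m$, and every covariance is at most $p(w)$. Summing the variances over all words gives

$$E\Delta^2\le\frac{(L+1)(2L+2m+1)}{n-L}\le Cn^{-3/4}.$$

Let $\nu(x)=1/\{(x+1)(x+2)\}$, a probability function, and extend it to words by multiplication. Then $P\{p(W_k)<2n^{-1/8}\nu(W_k)\}\le2n^{-1/8}$. Markov's inequality, followed by Hölder's inequality over the residue classes modulo $m+1$, gives

$$P\{\nu(W_k)<n^{-1/8}\}\le\big[n^{-s/16}\{E\nu(X_1)^{-s/2}\}^k\big]^{1/(m+1)}\le n^{-c/m}$$

when $c_0\le1$ is small enough. Therefore the event

$$\mathcal E=\{\Delta\le n^{-1/3},\ p(W_k)\ge2n^{-1/4}\}$$

has $P(\mathcal E^c)\le Cn^{-c/m}$.

Let $N\ge1$. By Hölder's inequality, $\mathcal E^c$ contributes at most $Cn^{-c/m}$ to (1.3), and the terms with $x>N$ contribute at most $CN^{-c}$.

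On $\mathcal E$ we have $K\ge k$ and $p(W_K)\ge n^{-1/4}/2$. The test uses the sign of

$$\hat D(x)=\{b(x)\hat p(W_K,x+1)-\theta_0\hat p(W_K,x)\}/p(W_K),$$

and $|\hat D(x)-D_K(x)|\le2\{b(x)+\theta_0\}n^{-1/12}$. When the test disagrees with the Bayes test, $|D_n(x)|\le|D_n(x)-\hat D(x)|$. Since $q_j(x)$ is a martingale in $j$ with values in $[0,1]$, Doob's inequality gives

$$E\max_{k\le j\le n}|q_n(x)-q_j(x)|\le4\delta(k)^{1/2}.$$

Combining these facts with (2.1), we obtain

$$R_n(\pi,d_n^*)\le Cn^{-c/m}+CN^{-c}+CN^C\{n^{-1/12}+\delta(k)^{1/2}\}.$$

Take $N$ of the order of a small negative power of $\delta(k)+n^{-1/m}$. □

The next lemma shows that sampling noise makes the memory decay exponentially. Part (1) uses the familiar comparison of a noisy channel with an erasure channel; see Polyanskiy and Wu (2017). Part (2) has to work without a uniform erasure probability.

**Lemma 4.2.** Let $\pi$ be an $m$-dependent prior.

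(1) If $\pi\in\mathcal P_m$, then $\delta(k)\le2(1-\eta^m)^{\lfloor k/m\rfloor/2}$.

(2) In general, choose an integer $N$ with $mP(X_1>N)\le10^{-4}$. Then $\delta(k)\le Ce^{-ck}$, with constants depending only on the family, $m$ and $N$.

*Proof.* Fix $n$ and $x$, and let $Z=f(x|\Theta_{n+1})$. Put

$$\mathcal F_t=\sigma(W_{tm}),\qquad \mathcal H_t=\mathcal F_t\vee\sigma(\Theta_i:i\le n-tm),\qquad \xi_t=E[Z|\mathcal H_t]-E[Z|\mathcal F_t].$$

Adjoining the $X_i$ with $i\le n-tm$ to $\mathcal H_t$ does not change the conditional expectation of $Z$. Hence $q_j(x)-q_{tm}(x)=E[\xi_t|W_j]$ for $j\ge tm$, and

$$E|q_n(x)-q_k(x)|\le2E|\xi_{\lfloor k/m\rfloor}|. \tag{4.1}$$

Let $\bar\Theta$ and $\bar X$ be the vectors with indices $n-(t+1)m<i\le n-tm$. Let $\mathcal G=\mathcal F_t\vee\sigma(\Theta_i:i\le n-(t+1)m)$. By $m$-dependence, $E[Z|\mathcal G]=E[Z|\mathcal F_t]$. Also $\mathcal H_{t+1}=\mathcal G\vee\sigma(\bar X)$. Writing $\xi'=E[\xi_t|\mathcal G,\bar X]$, we therefore have

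$$E[\xi_t|\mathcal G]=0,\qquad \xi_{t+1}=\xi'-E[\xi'|\mathcal F_{t+1}]. \tag{4.2}$$

*Part (1).* Since $f(0|\theta)\ge\eta$, we can generate $\bar X$ so that it equals the zero vector on an event $O$ of probability $\eta^m$, independent of $\mathcal H_t$. By (4.2), $E[\xi_t1_O|\mathcal G,\bar X]=0$. It follows that

$$E\xi_{t+1}^2\le E\xi'^2\le E\xi_t^21_{O^c}=(1-\eta^m)E\xi_t^2.$$

Now use $|\xi_0|\le1$ and (4.1).

*Part (2).* We replace the variance by Gini's mean difference $\Gamma(\xi)=E|\xi-\tilde\xi|$, where $\tilde\xi$ is an independent copy of $\xi$. It is invariant under shifts. If $E\xi=0$, it lies between $E|\xi|$ and $2E|\xi|$. We need two further properties.

First, $\Gamma=2\int F(1-F)$, where $F$ is the distribution function. So $\Gamma$ is concave in the law, and conditioning reduces it on average.

Second, if $\xi$ is centered and nonzero, and $\xi'$ is a conditional expectation of $\xi$, then

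$$\Gamma(\xi)-\Gamma(\xi')\ge(E|\xi|-E|\xi'|)^2/E|\xi|. \tag{4.3}$$

To see this, let $\ell_\xi(y)=\max\{E\xi\psi:0\le\psi\le1,\ E\psi=y\}$, the integral up to $y$ of the decreasing quantile function. Integration by parts gives $\Gamma(\xi)=4\int_0^1\ell_\xi$. The function $\ell_\xi$ is concave, vanishes at $0$ and $1$, and has maximum $E|\xi|/2$. Moreover $\ell_{\xi'}\le\min(\ell_\xi,E|\xi'|/2)$. So the region between the two graphs contains a triangle of height $(E|\xi|-E|\xi'|)/2$ and base $1-E|\xi'|/E|\xi|$. This proves (4.3).

Let $\Gamma_t$ be the mean difference of the law of $\xi_t$ given $\mathcal F_t$. Let $E_t$ be the event that some coordinate of $\bar X$ exceeds $N$. Call $\bar\Theta$ *moderate* if $P(E_t|\bar\Theta)\le1/2$.

If $P(X\le N|\theta)\ge1/2$, then $a(N+1)\theta^{N+1}\le\sum_{y\le N}a(y)\theta^y$. This bounds $\theta$ above, and then $f(0|\theta)\ge a(0)/\{2\sum_{y\le N}a(y)\theta^y\}$ is bounded below. Thus $P(\bar X=0|\bar\Theta)\ge\eta_1>0$ for moderate $\bar\Theta$. Put $\rho=\eta_1^2/8$.

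Work conditionally on $\mathcal F_t$, and write $\xi=\xi_t$ and $u=E|\xi|$. By (4.2), $\Gamma_{t+1}$ is the mean difference of $\xi'$ given $\bar X$. So in all cases

$$E\Gamma_{t+1}\le\Gamma(\xi')\le\Gamma_t.$$

Suppose first that $E|\xi|1\{\bar\Theta\text{ not moderate}\}\le u/4$. Let $O$ be the event that $\bar\Theta$ is moderate and an independent coin of probability $\eta_1$ falls heads. Generate $\bar X$ so that it vanishes on $O$. By (4.2), $E|E[\xi1_O|\mathcal G]|\le\eta_1u/4$. As $\bar X$ is constant on $O$,

$$E|\xi'|\le E|E[\xi1_O|\mathcal G]|+E|\xi|1_{O^c}\le\tfrac14\eta_1u+(1-\tfrac34\eta_1)u=(1-\tfrac12\eta_1)u.$$

By (4.3),

$$E\Gamma_{t+1}\le(1-\rho)\Gamma_t. \tag{4.4}$$

In the opposite case, Jensen's inequality gives

$$E1_{E_t}|\xi-\tilde\xi|\ge E1_{E_t}|\xi|\ge u/8\ge\Gamma_t/16.$$

Hence $P(E_t^c)^2\,\Gamma(\xi|E_t^c)\le\frac{15}{16}\Gamma_t$. If $P(E_t)\le1/32$, the two properties of $\Gamma$, applied given $E_t^c$, yield

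$$E\Gamma_{t+1}1_{E_t^c}\le P(E_t^c)\,\Gamma(\xi|E_t^c)\le\tfrac{30}{31}\Gamma_t. \tag{4.5}$$

Now make the conditioning explicit again. Let $I_t=1$ if $E_t$ occurs or $P(E_t|\mathcal F_t)>1/32$, and let $I_t=0$ otherwise. The bound $E[\Gamma_{t+1}|\mathcal F_t]\le\Gamma_t$, together with (4.4) and (4.5), gives

$$E[(1-\rho)^{I_t}\Gamma_{t+1}|\mathcal F_t]\le(1-\rho/31)\Gamma_t.$$

Since $I_t$ is $\mathcal F_{t+1}$-measurable, this can be iterated. Using $\Gamma_t\le1$ and $1-\rho\ge e^{-2\rho}$, we get

$$E|\xi_t|\le E\Gamma_t\le e^{\rho t/50-\rho t/31}+P\Big\{\sum_{j<t}I_j>t/100\Big\}.$$

Finally,

$$I_j\le33\cdot1_{E_j}+32\{P(E_j|\mathcal F_j)-1_{E_j}\}.$$

The indicators $1_{E_j}$ are 1-dependent with mean at most $10^{-4}$, and the terms in braces are bounded martingale differences. The inequalities of Hoeffding (1963) for these two kinds of sums make the last probability at most $Ce^{-ct}$. Apply (4.1). □

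**Proof of Theorem 3.1.** Combine Lemma 4.1 with Lemma 4.2(2), choosing $N$ by Markov's inequality. □

The three lower bounds come from one construction. We first reduce testing to guessing a hidden sign.

**Lemma 4.3.** There are $h,\lambda>0$, $\mu\in(0,1)$ and probability laws $G_{y,z}$ on $(0,Q]$, for $(y,z)\in[-1,1]^2$, such that

$$\int f(0|\theta)\,dG_{y,z}=\mu+\lambda y,\qquad \int(\theta-\theta_0)f(0|\theta)\,dG_{y,z}=hz. \tag{4.6}$$

*Proof.* Since $(\theta-\theta_0)f(0|\theta)$ changes sign, it has mean zero under some law $G$ with positive density on $(0,Q]$. The bounded functions $1$, $f(0|\theta)$ and $(\theta-\theta_0)f(0|\theta)$ are linearly independent, because $1/\beta$ is not affine. Take the dual basis in their span in $L^2(G)$. Let $\psi_1,\psi_2$ be its second and third elements, scaled by positive factors so that $|\psi_i|\le1/2$. Set $dG_{y,z}=(1+y\psi_1+z\psi_2)\,dG$. □

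Given a stationary process of pairs of signs $(A_i,S_i)$, draw the $\Theta_i$ independently from $G_{A_i,S_i}$. This step does not increase mixing coefficients. By (4.6), $D_n(0)=hE[S_{n+1}|W_n]$.

For a test $d$, put $\hat S=2d(W_n,0)-1$. The term $x=0$ of (1.3) equals $\frac12E[|D_n(0)|-D_n(0)\hat S]$. Hence

$$R_n(\pi,d)\ge\tfrac h2\{E[S_{n+1}T]-E[S_{n+1}\hat S]\} \tag{4.7}$$

for every randomized function $T\in[-1,1]$ of $W_n$. The choice of $T$ may depend on $\pi$.

From $X_i$, generate a sign $Y_i$ with conditional mean $1\{X_i=0\}-\mu$. By (4.6), $Y_i=A_i\zeta_i$, where the $\zeta_i$ are iid signs of mean $\lambda$. They are independent of all variables used to construct the process $(A_i,S_i)$.

For example, take the $A_i$ iid and uniform, $S_i=A_{i-1}$ and $T=Y_n$. This prior is 1-dependent, and every test that ignores the past has regret at least $h\lambda/2$.

A *scheme* of block length $r$ and dimension $J\ge2$ consists of:

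- iid letters $U_i$ in a finite alphabet;
- an encoder $A_i=\chi(U_{i-r+1},\ldots,U_i)\in\{-1,1\}$;
- a map $v$ into $[-1,1]^J$ such that the coordinates of $v(U_1,\ldots,U_r)$ are centered and uncorrelated;
- a decoder $\hat v:\{-1,1\}^{2r}\to[-1,1]^J$.

For such a scheme define

$$V_t=v(U_{(t-1)r+1},\ldots,U_{tr}),\qquad \hat V_t=\hat v(Y_{(t-1)r+1},\ldots,Y_{(t+1)r}),\qquad \Lambda_k=E\prod_{t=1}^k\frac{\langle V_t,\hat V_t\rangle}{J}.$$

We shall correlate $S_i$ with an unknown multilinear form in $k$ earlier blocks. Averaging over any one block annihilates the form. This keeps the range of dependence bounded while the memory of the Bayes test grows with $k$.

**Lemma 4.4.** Given a scheme, let $0<\kappa\le1$, and suppose that

$$n\ge(k+1)r,\qquad \Lambda_k>0,\qquad \Lambda_k^2J^{k-1}\ge64kn. \tag{4.8}$$

Then there is a finite set $\mathcal Q\subset\mathcal P_{4r}$ with

$$R_n(\mathcal Q)\ge c\kappa\Lambda_k/(k^2rJ).$$

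If $A_i=U_i$, every prior in $\mathcal Q$ also has $\varphi(1)\le\kappa$.

*Proof. The forms.* For an array $g$ indexed by $\mathbf j\in\{1,\ldots,J\}^k$, put

$$F_g(v_1,\ldots,v_k)=\sigma^{-1}\sum_{\mathbf j}g_{\mathbf j}\,v_{1,j_1}\cdots v_{k,j_k},\qquad \sigma^2=4kJ^{k+1}.$$

Let $\mathcal A$ be the set of sign arrays with $|F_g|\le1$ on $[-1,1]^{kJ}$. We use the Kahane–Salem–Zygmund argument (Kahane 1985). By multilinearity it suffices to check the $2^{kJ}$ vertices. At each vertex, a uniform sign array fails with probability at most $2e^{-2kJ}$. So $\mathcal A$ contains at least half of all sign arrays.

Draw $g$ uniformly from $\mathcal A$. For each $t$ and $j$, this set is invariant under negating all entries with $j_t=j$. Therefore $Eg_{\mathbf j}g_{\mathbf j'}=1\{\mathbf j=\mathbf j'\}$.

*The priors.* Let $M=(k+1)r$. Let the $B_i$ be iid Bernoulli variables with mean $1/(M+1)$, independent of $g$ and $U$. Call $i$ *active*, and write $I_i=1$, if $B_{i-M}=1$ and $B_{i-M+1}=\cdots=B_i=0$. Otherwise write $I_i=0$. The spans $[i-M,i]$ of distinct active times are disjoint, and

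$$p_0=P(I_i=1)\ge\frac1{e(M+1)}.$$

Let $V^{(i)}$ and $\hat V^{(i)}$ be $(V_1,\ldots,V_k)$ and $(\hat V_1,\ldots,\hat V_k)$ with time shifted so that the first block starts at $i-M$. Thus $V^{(i)}$ uses the letters in $[i-M,i-r-1]$, and $\hat V^{(i)}$ uses $Y_{i-M},\ldots,Y_{i-1}$. Given $(g,U,B)$, let the $S_i$ be independent signs with means

$$\kappa I_iF_g(V^{(i)}).$$

Each $g\in\mathcal A$ gives a stationary prior, and these priors form $\mathcal Q$.

*Dependence.* Fix $g$, and let $\mathcal L=\sigma(U_i,B_i,S_i:i\le0)$. Condition on $\mathcal L$, on all the $B_i$, and on $(U_i)_{i>3r}$. The letters $U_1,\ldots,U_{3r}$ are still iid.

At most one time $i$ with $3r<i\le M$ is active. If there is one, a whole block of $V^{(i)}$ lies in $[1,2r]$. Averaging over that block makes $S_i$ a uniform sign. No other active time uses the block, so $S_i$ is also independent of the other signs.

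In either case, the conditional law of $(S_i)_{i>3r}$ is the one obtained by declaring all times $i\le M$ inactive. This law depends only on $(B_i)_{i\ge1}$ and $(U_i)_{i>3r}$, which are independent of $\mathcal L$. Hence $(U_i,S_i)_{i>3r}$ is independent of $\mathcal L$, and $(U_i,A_i,S_i)$ is $4r$-dependent.

Similarly, at most one time in $[1,M]$ is active. So the law of $(U_i,S_i)_{i\ge1}$ given $\mathcal L$ is within $\kappa/2$, in total variation, of the fixed law in which these times are declared inactive. When $A_i=U_i$, this gives $\varphi(1)\le\kappa$.

*The regret.* We average (4.7) over $g$, taking $T=F_g(\hat V^{(n+1)})$. By the orthogonality of the entries of $g$,

$$E[S_{n+1}T]=\kappa p_0\,\sigma^{-2}J^k\Lambda_k=\kappa p_0\Lambda_k/(4kJ). \tag{4.9}$$

For the other term, let $\mathcal O=\sigma(U,B,S_1,\ldots,S_n)$ and $\bar g=E[g|\mathcal O]$. Given $\mathcal O$, the data $W_n$ are independent of $S_{n+1}$. Hence

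$$|E[S_{n+1}\hat S]|\le\kappa E\big[I_{n+1}|F_{\bar g}(V^{(n+1)})|\big].$$

Given $(U,B)$, the entropy of $g$ is at least $(J^k-1)\log2$. Observing $n$ signs reduces it by at most $n\log2$ on average. A sign of mean $y$ has entropy at most $\log2-y^2/2$. Subadditivity of entropy therefore yields

$$E\Big[\sum_{\mathbf j}\bar g_{\mathbf j}^2\,\Big|\,U,B\Big]\le2(n+1)\log2\le4n.$$

Now fix $B$ with $I_{n+1}=1$. The likelihood of $S_1,\ldots,S_n$ involves only letters in earlier spans, so $\bar g$ is independent of $V^{(n+1)}$. The monomials in $F_{\bar g}(V^{(n+1)})$ are orthogonal and bounded by one. By the Cauchy–Schwarz inequality,

$$|E[S_{n+1}\hat S]|\le\kappa p_0\sqrt{4n}/\sigma=\kappa p_0\{n/(kJ^{k+1})\}^{1/2}.$$

By (4.8) this is at most half of (4.9). The lemma follows from (4.7). □

To make the exponent exponentially small in $m$, we protect the blocks against sampling noise by a code. The argument is a time-invariant form of random coding for convolutional codes (Viterbi 1967).

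**Lemma 4.5.** For all large $r$ there is a scheme with $J=2$ and $P\{\langle V_1,\hat V_1\rangle\ne2\}\le e^{-cr}$.

*Proof.* Let $U_i$ take the values $0,1,-1$ with probabilities $1-u,u/2,u/2$. Let $v$ return the first two nonzero letters of a block, or $(0,0)$ if there are fewer than two. Its coordinates are centered and uncorrelated.

The word $\mathbf U=(U_{2-r},\ldots,U_{2r})$ has $2r$ windows of length $r$, and these determine its codeword $(A_1,\ldots,A_{2r})$. Let $\mathcal C$ be the set of words of this length with at most $6ur$ nonzero letters. Fix $u\le1/4$ so small that $|\mathcal C|\le e^{\lambda^2r/32}$ for all $r$.

Two given windows of $\mathbf U$ coincide with probability at most $(1-u)^r$, as one sees by revealing the letters from left to right. So, outside an event of probability $Ce^{-cr}$, we have $\mathbf U\in\mathcal C$, $V_1\ne0$, and all windows of $\mathbf U$ distinct. Fix such a word $\mathbf U$.

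Choose the values of $\chi$ to be independent uniform signs. The decoder finds a word of $\mathcal C$ whose codeword is nearest to $(Y_1,\ldots,Y_{2r})$ in Hamming distance. It then applies $v$ to the letters of that word in $[1,r]$.

Suppose that $\mathbf U'\in\mathcal C$ differs from $\mathbf U$ somewhere in $[1,r]$. Then at least $r$ windows of $\mathbf U$ differ from the corresponding windows of $\mathbf U'$. Join each such pair by an edge, in the graph whose vertices are the words of length $r$. This graph has no loops and at least $r$ nonisolated vertices. Hence it contains a forest with at least $r/2$ edges.

The products $\chi(w)\chi(w')$ over the edges $\{w,w'\}$ of a forest are independent uniform signs. By Hoeffding's inequality, the two codewords differ in at least $r/8$ places, except with probability $e^{-r/16}$. When they do, $Y$ is at least as close to the wrong codeword as to the right one with probability at most $e^{-\lambda^2r/16}$.

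Summing over $\mathcal C$ bounds the decoding error by $2e^{-\lambda^2r/32}$. Thus the total error probability, averaged over $\chi$, is at most $Ce^{-cr}$, and some fixed $\chi$ does as well. □

**Proof of Theorem 3.2** *($m$-dependence).* The upper bound follows from Lemma 4.1, with $s=1$, and Lemma 4.2(1).

For the lower bound, first let $m$ be large, and use Lemma 4.5 with $r=\lfloor m/4\rfloor$. Put

$$\omega_t=\tfrac14\langle V_{2t-1},\hat V_{2t-1}\rangle\langle V_{2t},\hat V_{2t}\rangle-1.$$

This is a function of the iid pairs $(U_i,\zeta_i)$ with $(2t-3)r<i\le(2t+1)r$. So the sequence $\omega_t$ is stationary and 1-dependent. Also $|\omega_t|\le2$ and $P(\omega_t\ne0)\le2e^{-cr}$. Using the independence of alternate terms,

$$|E\omega_1\cdots\omega_l|\le\tau^l,\qquad\text{where }\tau=3e^{-cr/2}\le1/16.$$

We bound $Z_j=\Lambda_{2j}=E\prod_{t\le j}(1+\omega_t)$ by the induction familiar from the Lovász local lemma; see Scott and Sokal (2005). Expand the product, and group the terms by the length $l$ of the run of $\omega$'s ending at $j$. With $Z_{-1}=Z_0=1$, this gives

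$$Z_j=Z_{j-1}+\sum_{l=1}^jE[\omega_1\cdots\omega_l]\,Z_{j-l-1}.$$

Suppose that $Z_i\ge(1-4\tau)Z_{i-1}>0$ for $0\le i<j$. Then $Z_{j-l-1}\le2^lZ_{j-1}$, and so

$$Z_j\ge Z_{j-1}\Big\{1-\sum_{l\ge1}(2\tau)^l\Big\}\ge(1-4\tau)Z_{j-1}.$$

Hence $\Lambda_k\ge(1-4\tau)^{k/2}$ for every even $k$.

Take $k=2\lceil2\log n\rceil$ and $\kappa=1$. Then $\Lambda_k^22^{k-1}\ge\frac12(3/2)^k$, so (4.8) holds for large $n$. As $1-4\tau\ge e^{-5\tau}$, Lemma 4.4 gives

$$R_n(\mathcal P_m)\ge\frac{c\,n^{-10\tau}}{m\log^2n}\ge n^{-11\tau}\qquad\text{for }n\ge n_0(m).$$

Since $\tau\le Ce^{-cm}$, this is the asserted bound.

Finitely many values of $m$ remain. For these, take $A_i=1$ and let the $S_i$ be iid with mean $\pm1/(4\sqrt n)$. By Pinsker's inequality, the two laws of $W_n$ are within $1/2$ in total variation. Average (4.7) over the two priors, with $T=\pm1$ respectively. This gives $R_n(\mathcal P_m)\ge h/(16\sqrt n)$, which suffices after enlarging $C$. □

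**Proof of Theorem 3.3** *($\varphi$- and $\alpha$-mixing).* For (2), we may assume $\varepsilon_{4r}>0$. Let $U_i=A_i$ be iid uniform signs, let $J=r$, let $v$ be the identity, and let $\hat v$ return its first $r$ arguments. Then $\Lambda_k=\lambda^k$.

Take $k=\lceil4\log n/\log r\rceil$, so that $8\le k\le5\log n/\log r$. Choose $r_0$ so large that $\lambda^2\sqrt{r_0}\ge64$, and that $(k+1)r\le n$ whenever $r_0\le r\le\sqrt n$. Then

$$\lambda^{2k}r^{k-1}\ge(\lambda^2\sqrt r)^k\,r^{k/4}\ge64kn,$$

so (4.8) holds.

Apply Lemma 4.4 with $\kappa=\varepsilon_{4r}$. Its priors have $\alpha(j)\le\varphi(j)\le\kappa\le\varepsilon_j$ for $j\le4r$, and both coefficients vanish for $j>4r$. They therefore belong to $\mathcal P$, and

$$R_n(\mathcal P)\ge c\,\varepsilon_{4r}\lambda^kk^{-2}r^{-2}\ge c\,\varepsilon_{4r}r^{-2}n^{-C/\log r}.$$

For (1), if $\varepsilon_j=0$ then $\mathcal P\subset\mathcal P_j$, and Theorem 3.2 gives a polynomial rate. If all $\varepsilon_j$ are positive, fix any $\gamma>0$ and choose $r\ge r_0$ with $C/\log r<\gamma$. Part (2) then shows that $n^\gamma R_n(\mathcal P)\to\infty$. □

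**Proof of Theorem 3.4** *(feedback).* The upper bound uses the information argument cited in Section 1. Let $h_k$ be the entropy of $X_0$ given $X_{-k},\ldots,X_{-1}$; it decreases to a limit $h_\infty$. Writing $I$ for mutual information and $H$ for entropy, the chain rule and $m$-dependence give

$$k(h_k-h_\infty)\le I\big((X_i)_{i\le0};X_1,\ldots,X_k\big)\le mH(X_1)\le Cm.$$

By Pinsker's inequality, $2\delta(k)^2\le h_k-h_\infty\le Cm/k$. Now apply Lemma 4.1.

For the lower bound, let the $U_i$ be iid Bernoulli variables with mean $\mu+\lambda y$. For a large even $r$, the probability

$$P\{U_1+\cdots+U_{r/2}\le\mu r/2\}$$

is above $1/2$ at $y=-1$ and below $1/2$ at $y=1$. Fix such an $r$, and choose $y$ to make the probability exactly $1/2$. Let $v\in\{-1,1\}^2$ record whether this event occurs in each half of a block. Its coordinates are independent uniform signs.

Construct $g$, $B$ and $S$ as in Lemma 4.4, with $J=2$ and $\kappa=1$. Then draw the pairs $(X_i,\Theta_i)$ independently from $f(x|\theta)G_{y,S_i}(d\theta)$, conditioned on $1\{X_i=0\}=U_i$. The pairs are $4r$-dependent, because $(U_i,S_i)$ is.

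The letter $U_i$ is independent of $S_i$ and all earlier pairs taken together. By (4.6), its mean is the probability of $X_i=0$ under $G_{y,S_i}$. Hence, given $S_i$ and the earlier pairs, $(X_i,\Theta_i)$ has the unconditioned law $f(x|\theta)G_{y,S_i}(d\theta)$. So (3.1) and (4.7) hold.

The letters are now observed exactly, and we may take $T=F_g(V^{(n+1)})$. The regret calculation in Lemma 4.4 applies unchanged with $\Lambda_k=1$. The choice $k=2\lceil2\log n\rceil$ gives $R_n(\mathcal P_{4r}^+)\ge c(\log n)^{-2}$ for large $n$. Take $m_0=4r$. □
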